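# Nearly the Fewest Files and Functions for Asymptotically Optimal Cascaded Coded Distributed Computing at Growing Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC) with $K$ workers, each of $N$ files is mapped by $r$ workers and each of $Q$ output functions is computed by $s$ workers. Cheng, Wu, Li and Wu used $t$-designs to obtain an asymptotically optimal load with small $N$ and $Q$, but only for $r=s\ge\sqrt K$. We ask how small $N$ and $Q$ can be when storage is balanced, $s\to\infty$, $K/s\to\infty$ and $r/s\to\rho\in(0,\infty)$. We prove that $N$ and $Q$ can be polynomial in $K/s$ if and only if $\rho$ is rational. If $\rho=a/b$ in lowest terms and $n\sim bK/s$, then every asymptotically optimal scheme, linear or not, has $N\ge(1-o(1))\binom na$ and $Q\ge(1-o(1))\binom nb$. When $s$ exceeds an explicit subpolynomial function of $K/s$, we give a scheme over $\mathbb F_2$ that meets both bounds, including their leading constants, except for a subpolynomial factor in $N$ when $a=1$. In particular, for $r=s=K^\gamma$ and any fixed $0<\gamma<1$, it reaches the optimal limiting load $1/2$ with $K^{1-\gamma+o(1)}$ files. We show that one-shot delivery needs $\Omega(K^{2-3\gamma})$ files for the same task. In our scheme the workers jointly simulate a server that holds every file, at a vanishing cost in load.

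## I. Introduction

A MapReduce job [1] spends much of its time moving intermediate values between workers. Li *et al.* [2] showed that this traffic can be reduced by mapping each file at $r$ workers and multicasting coded messages. In the cascaded version, each output function is also computed at $s$ workers, so that the outputs can feed a further round. The scheme in [2] is optimal for the symmetric function assignment. However, it uses $\binom Kr$ files and $\binom Ks$ functions, and many later works try to reduce these two numbers without giving up the load.

### A. Research Motivation

Woolsey, Chen and Ji [4] used hypercubes for this purpose. Jiang and Qu [5] used placement delivery arrays, at the price of a larger load. Our starting point is the work of Cheng, Wu, Li and Wu [3]. They place files and functions according to the same $t$-design or group divisible design (GDD), and a worker storing files $x$ and $y$ sends the sum $v_{x,y}\oplus v_{y,x}$ of two intermediate values. When $r=s\to\infty$ and $K/r\to\infty$, the load tends to $1/2$, and they prove that this is the best limit under one-shot linear delivery.

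This method needs almost every pair of files to have a common worker, and the designs in [3] all satisfy $K\le r^2$. The almost difference sets in [6] meet the same barrier, and [7] treats $r=s\ge 2K/3$. For $r\neq s$, the closest result is due to Zhang, Wu, Cheng and Wu [8]. They divide the workers into $K/s$ clusters and store each file on $a$ clusters and one more worker, who acts as the sender. Table I lists the parameters of these schemes.

**TABLE I.** Existing schemes with load $\frac{s}{r+s}+o(1)$ when $r,s$ are comparable, large, and $o(K)$. Here $M$ is the number of files per worker.

| Scheme | Restrictions | Files $N$ | Functions $Q$ |
|---|---|---|---|
| [2] | none | $\binom Kr$ | $\binom Ks$ |
| [4] | $r=s$ divides $K$ | $(K/r)^r$ | $(K/r)^r$ |
| [3] | $r=s$, a design exists, $K\le r^2$ | $MK/r$ | $MK/r$ |
| [6] | $r=s$, a suitable set exists, $K\le(1+o(1))r^2$ | $K$ | $K$ |
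| [8] | $s$ divides $K$, $r=as+1$ | $(r+s-1)\binom{K/s}{a+1}$ | $K/s$ |

The converse bounds in these papers concern the load. They do not say how many files and functions an asymptotically optimal scheme must have. They also leave open whether the small values of $N$ and $Q$ in [3] remain possible when $r$ is far below $\sqrt K$.

### B. Contribution and Organization

We study the regime of [3] with a general ratio, namely $s\to\infty$, $K/s\to\infty$ and $r/s\to\rho\in(0,\infty)$, with balanced storage. The optimal load then tends to $1/(1+\rho)$. Our results on schemes that reach this limit are as follows; see also Table II.

- We prove lower bounds on $N$ and $Q$ for every balanced placement, every function assignment and every shuffle code (Theorem 2). If $\rho$ is irrational, no polynomial in $K/s$ suffices.
- For $\rho=a/b$ and $s$ above a subpolynomial threshold, we construct a binary scheme (Theorem 1). It matches both lower bounds asymptotically when $a\ge2$. When $a=1$, it matches the bound on $Q$ and is within a subpolynomial factor of the bound on $N$.
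- We show that one-shot delivery has load $1-o(1)$ whenever $N=o(K^2/r^3)$ (Theorem 3). Hence it cannot achieve the parameters of our scheme for $r=s=K^\gamma$ with $\gamma<1/2$.
- Without the threshold on $s$, polynomially many files and functions still suffice for rational $\rho$, and any superpolynomial growth suffices for irrational $\rho$ (Theorem 4).

**TABLE II.** Least $N$ and $Q$ of asymptotically optimal schemes. In the first two rows, $\gcd(a,b)=1$, $n\sim bK/s$, and achievability assumes condition (2) below.

| Ratio $\rho$ | Files $N$ | Functions $Q$ |
|---|---|---|
| $a/b$ with $a\ge2$ | $(1+o(1))\binom na$ | $(1+o(1))\binom nb$ |
| $1/b$ | $n^{1+o(1)}$ | $(1+o(1))\binom nb$ |
| irrational | $(K/s)^{\omega(1)}$ | $(K/s)^{\omega(1)}$ |

Section II gives the model and Section III gives two tools. Section IV states the main results. Section V constructs the scheme, Section VI extends it, and Section VII concludes. The lemmas and the converse theorems are proved in the appendices.

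### C. Notations

We write $[n]=\{1,\dots,n\}$, and $\binom{\mathcal U}{j}$ is the family of $j$-subsets of $\mathcal U$. Adding or deleting one element of a set is written $\mathcal U+i$ or $\mathcal U-i$. The symbol $\oplus$ denotes bitwise XOR, and $H(\cdot)$ denotes entropy in bits. A binary vector is identified with its support.

## II. Problem Formulation

We use the model of [2], [3]. For each function $q\in[Q]$ and file $\nu\in[N]$ there is an intermediate value (IV) $v_{q,\nu}$. The IVs are independent and uniform on $\mathbb F_2^T$. A $(K,r,s,N,Q)$ scheme has three phases.

- **Map phase.** File $\nu$ is stored by a set $\mathcal D_\nu\in\binom{[K]}r$ of workers, each of which computes $v_{q,\nu}$ for all $q$. Storage is *balanced*: $M=Nr/K$ is at least $1$, and every worker stores $\lfloor M\rfloor$ or $\lceil M\rceil$ files. For integer $M$ this is the assumption in [3]. Note that every worker stores between $M/2$ and $2M$ files.
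- **Shuffle phase.** Each worker $k$ broadcasts a message $X_k$ of $l_k$ bits, which is a function of its local IVs.
- **Reduce phase.** Function $q$ is assigned to a set $\mathcal A_q\in\binom{[K]}s$. Each worker in $\mathcal A_q$ must recover $v_{q,1},\dots,v_{q,N}$ without error from $X=(X_1,\dots,X_K)$ and its local IVs.

The communication load is $L=\sum_k l_k/(NQT)$. As usual, a scheme may split each IV into equal pieces.

Asymptotic statements refer to a sequence of triples $(K,r,s)$ with
$$s\to\infty,\qquad K/s\to\infty,\qquad r/s\to\rho\in(0,\infty).\tag{1}$$
Put $\sigma=1/(1+\rho)$ and $\tau=\rho/(1+\rho)$. The next lemma is an instance of the acyclic bound for index coding [14], averaged over orders of the workers as in [15]. Its proof is in Appendix B.

**Lemma 1.** If $r+s\le K$, then every scheme has $L\ge\frac{s}{r+s}\left(1-\frac{2r}{K}\right)$.

Under (1), this bound tends to $\sigma$, and Theorem 4 shows that the limit $\sigma$ is always attainable. We therefore call a sequence of schemes *asymptotically optimal* if $L\to\sigma$.

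## III. Preliminary: Exchange on the Hypercube and Balancing

The first tool performs an all-to-all exchange among parties who each see only a small Hamming ball.

**Lemma 2 (Exchange).** Let $1\le w\le m$ and $B=2^m$. Let $V(x,y)$, for $x,y\in\mathbb F_2^m$, be binary blocks of equal length. Suppose that party $x\in\mathbb F_2^m$ knows $V(x',y)$ for all $x'$ and all $y$ within Hamming distance $w$ of $x$. Then the parties can broadcast, in one round, a total of at most
$$mB^2\exp\left(-w^2/(2m)\right)$$
XORs of blocks that they know, so that every $V(x,y)$ is an XOR of broadcast blocks and blocks known to party $x$.

The proof uses the monomial counting behind the Croot–Lev–Pach lemma [9]. Related counting appears in work on simultaneous messages [11] and matrix rigidity [10], and computing shifts with few common bits goes back to [12]. The additional point needed here is that the common bits can themselves be computed locally.

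**Example 1.** Take $K=N=Q=2^m$ and $V(x,y)=v_{x,y}$, and let worker $x$ compute function $x$. With $w=\lceil2\sqrt{m\ln m}\rceil$ and $m$ large, Lemma 2 gives a scheme with $s=1$, $r=K^{o(1)}$ and $L\le1/\log_2K$. By Theorem 3 below, every one-shot scheme with these parameters has $L\ge1-o(1)$. $\square$

The second tool lets us postpone the exact storage constraints.

**Lemma 3 (Balancing).** Suppose that each file is stored by at most $(1-2r/K)r$ workers and each worker stores at most $M=Nr/K$ files. Then copies can be added so that each file is stored by exactly $r$ workers and each worker stores $\lfloor M\rfloor$ or $\lceil M\rceil$ files.

Both lemmas are proved in Appendix A. We also use *matrix rounding*, a standard consequence of the integrality of network flows: the entries of a real matrix can be rounded up or down so that every row sum and column sum is also rounded up or down.

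## IV. Main Results

The growth condition for our main scheme is
$$s\ge\Gamma,\qquad\text{where }\Gamma=\exp\left(\sqrt{\ln(K/s)}\,\big(\ln\ln(K/s)\big)^2\right).\tag{2}$$
Since $\Gamma=(K/s)^{o(1)}$, this holds for large $K$ whenever $s\ge K^\gamma$ for a fixed $\gamma>0$. If $\rho=a/b$ in lowest terms, we put
$$n=\left\lfloor\frac{K}{s/b+3}\right\rfloor,\tag{3}$$
so that $n\sim bK/s\sim aK/r$.

**Theorem 1 (Scheme).** Assume (1) and (2), with $\rho=a/b$ in lowest terms. There is an asymptotically optimal sequence of schemes over $\mathbb F_2$ with
$$Q=\binom nb,\qquad N=\begin{cases}\binom na,&a\ge2,\\ \lceil2\Gamma\rceil\,n,&a=1.\end{cases}$$
The numbers of functions assigned to any two workers differ by at most one. The IVs are not split, except that for $a=b=1$ each IV is split into $\lceil\Gamma^2\rceil$ pieces.

The proof is given in Section V.

### A. The Optimality of $N$ and $Q$ under Arbitrary Delivery

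**Theorem 2 (Converse).** Assume (1), and consider any asymptotically optimal sequence of schemes.

1. If $\rho=a/b$ in lowest terms, then $N\ge(1-o(1))\binom na$ and $Q\ge(1-o(1))\binom nb$.
2. If $\rho$ is irrational, then $\min\{N,Q\}/(K/s)^j\to\infty$ for every fixed $j$.

Both statements remain true if $X$ may be an arbitrary function of all the IVs.

Theorem 2 does not assume that the function assignment is balanced. Its proof, in Appendix C, rests on the following property. Given a bounded sample of the workers involved with an IV, one cannot tell which of them store it and which of them want it.

**Lemma 4.** Assume (1) and $L\to\sigma$, and fix $j\ge0$. Choose $q\in[Q]$ and $\nu\in[N]$ uniformly and independently. Given these, draw $k_1,\dots,k_j$ independently from $\sigma\,\mathrm{Unif}(\mathcal A_q)+\tau\,\mathrm{Unif}(\mathcal D_\nu)$. Let $\pi_A$ and $\pi_D$ be the laws of $(k_0,k_1,\dots,k_j)$ when $k_0$ is a further uniform draw from $\mathcal A_q$ and from $\mathcal D_\nu$, respectively. Then the total variation distance between $\pi_A$ and $\pi_D$ tends to $0$.

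Lemma 4 is proved in Appendix B. Theorems 1 and 2 give the first two rows of Table II, and a single scheme attains the entries for $N$ and $Q$ together.

### B. Comparisons with the State-of-the-Art Works

Call a delivery *single-sender* if each worker recovers each required piece of an IV from its local IVs and the message of just one worker. That worker may depend on the piece and on the receiver. This class contains the one-shot linear deliveries of [3] and [8].

**Theorem 3.** Every scheme with single-sender delivery has $L\ge1-4Nr^3/K^2$.

The proof is in Appendix D. Theorems 1 and 3 give the following comparison in the setting $r=s$ of [3].

**Corollary 1.** Fix $0<\gamma<1$ and let $r=s=\lfloor K^\gamma\rfloor$.

- Load $1/2+o(1)$ is achievable with $N=K^{1-\gamma+o(1)}$ and $Q=(1+o(1))K^{1-\gamma}$. In particular $N,Q=o(K)$.
- Single-sender delivery needs $N=\Omega(K^{2-3\gamma})$ to achieve this load. If $\gamma<1/3$ and $N=O(K)$, its load is at least $1-o(1)$.

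The schemes in [3] and [6] reach load $1/2+o(1)$ only for $\gamma\ge1/2$. For $r=as+1$ with fixed $a\ge2$, the scheme in [8] uses $\Theta(Kn^a)$ files. Under (1) and (2), Theorem 1 divides this number by a factor of order $K$, and Theorem 2 excludes any further constant factor.

**Remark 1.** These comparisons are asymptotic. The error terms in our load decrease slowly and our messages are long XORs, so we claim no advantage for small $K$.

## V. Novel Scheme for Theorem 1

We first design messages for an imaginary server that knows all the IVs. We then use Lemma 2 to let the workers produce these messages. In this section $a,b$ are fixed coprime positive integers with $a/b\le\rho$, and $n$ is given by (3). We show that the load is at most $b/(a+b)+o(1)$. All estimates hold sufficiently far along the sequence.

### A. The Scheme with a Server

Divide the workers into clusters $\mathcal C_1,\dots,\mathcal C_n$ of size $g$ or $g+1$, where $g=\lfloor K/n\rfloor$. Then $g\ge s/b+2$ and $g\sim s/b$. Clusters are also used in [8]. Let $c=1$ if $a\ge2$, and $c=\lceil2\Gamma\rceil$ if $a=1$. The files are the pairs $(\mathcal X,j)\in\binom{[n]}a\times[c]$, and the functions are the sets $\mathcal Y\in\binom{[n]}b$. A file *belongs to* cluster $i$ if $i\in\mathcal X$. Each cluster has $M_0=Na/n$ files, and $M_0\to\infty$.

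Let $B=2^m$ be the largest power of two not exceeding $\Gamma K/s$. Then $B\le K$ by (2), and $B\le N$ by the choice of $c$. Put
$$w=\lceil2\sqrt{m\ln m}\rceil,\qquad\Delta=\sum_{i\le w}\binom mi\le(m+1)^w=\Gamma^{o(1)}.$$
The quantity
$$\epsilon_0=\max\Big\{0,\frac{aK}{nr}-1\Big\}+\frac1g+\frac1{M_0}+\frac\Delta\Gamma$$
tends to $0$. Choose integers $\ell\to\infty$ with $\ell\le\ln n$ and $\ell\epsilon_0\to0$.

$\bullet$ **Map phase.** Split each cluster into $\ell$ parts of size at least $\lfloor g/\ell\rfloor$. Split its $M_0$ files into $\lceil M_0/\ell\rceil$ *groups*, all of size $\ell$ except possibly one smaller group. The $p$-th file of each group is stored by every worker of the cluster outside the $p$-th part. Thus a worker misses at most one file in each group of its cluster.

Next, select $B$ workers as *helpers* and index them by $\mathbb F_2^m$. Split all the files into $B$ *batches* of at most $2N/B$ files each, also indexed by $\mathbb F_2^m$. Helper $x$ additionally stores every batch within Hamming distance $w$ of $x$.

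Each file is now stored by at most
$$a\big(g+1-\lfloor g/\ell\rfloor\big)+\Delta\le\big(1-1/\ell+O(\epsilon_0)\big)r$$
workers, and each worker stores at most
$$M_0-\lfloor M_0/\ell\rfloor+2\Delta N/B\le\big(1-1/\ell+O(\epsilon_0)\big)M$$
files. Here we used $ag/r\le M_0/M=aK/(nr)$, $r=\Omega(\Gamma)$ and $N/B=O(M/\Gamma)$. Since $\epsilon_0$ and $r/K$ are $o(1/\ell)$, Lemma 3 completes this to a valid placement. The added copies are not used in decoding.

$\bullet$ **Shuffle phase.** We assign function $\mathcal Y$ to $s$ workers in $\bigcup_{i\in\mathcal Y}\mathcal C_i$. If $b=1$, any choice gives each worker at most one function. If $b\ge2$, put $\theta=\frac{s(n-1)}{(b-1)K}\le2$, and for $i\in\mathcal Y$ define
$$z_{\mathcal Y,i}=\frac sb+\theta\Big(|\mathcal C_i|-\frac1b\sum_{i'\in\mathcal Y}|\mathcal C_{i'}|\Big).$$
Then $0\le z_{\mathcal Y,i}\le g$ and $\sum_{i\in\mathcal Y}z_{\mathcal Y,i}=s$. The average of the bracket over $\mathcal Y\ni i$ is $\frac{(b-1)n}{b(n-1)}(|\mathcal C_i|-K/n)$. Hence $\sum_{\mathcal Y\ni i}z_{\mathcal Y,i}=|\mathcal C_i|Qs/K$. Give each worker of $\mathcal C_i$ the weight $z_{\mathcal Y,i}/|\mathcal C_i|$ for function $\mathcal Y$. Matrix rounding then assigns exactly $s$ workers to each function, and $\lfloor Qs/K\rfloor$ or $\lceil Qs/K\rceil$ functions to each worker.

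**Delivery Strategy 1.** The server sends three types of messages.

1. For every group of every cluster and every function $\mathcal Y$, it sends the XOR of $v_{\mathcal Y,\nu}$ over the files $\nu$ in the group.
2. For $\mathcal U\in\binom{[n]}{a+b}$, $j\in[c]$ and $\mathcal R\in\binom{\mathcal U}{a+1}$, define
$$Y_{\mathcal U,j,\mathcal R}=\bigoplus_{\mathcal X\in\binom{\mathcal R}{a}}v_{\mathcal U\setminus\mathcal X,\,(\mathcal X,j)}.$$
It sends those sums for which $\min\mathcal U\in\mathcal R$.
3. It sends $v_{\mathcal Y,(\mathcal X,j)}$ uncoded whenever $\mathcal X\cap\mathcal Y\ne\emptyset$. $\square$

**Example 2.** For $a=b=1$, the messages of type 2 are $v_{i,(i',j)}\oplus v_{i',(i,j)}$. These are the signals of [3]. The difference is that the two files need not have a common worker. $\square$

$\bullet$ **Reduce phase.** From the messages of type 1, each worker of cluster $i$ learns all the IVs of all the files that belong to cluster $i$.

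The omitted sums of type 2 can be recovered, by the same cancellation as in [13]. Let $i_0=\min\mathcal U\notin\mathcal R$. The XOR of $Y_{\mathcal U,j,\mathcal R'}$ over all $(a+1)$-subsets $\mathcal R'$ of $\mathcal R+i_0$ is zero, because each IV in it occurs twice. Every term other than $Y_{\mathcal U,j,\mathcal R}$ was sent.

Now suppose that a worker of cluster $i\in\mathcal Y$ needs $v_{\mathcal Y,(\mathcal X,j)}$. If $\mathcal X$ meets $\mathcal Y$, this IV was sent uncoded. Otherwise it is a term of $Y_{\mathcal X\cup\mathcal Y,\,j,\,\mathcal X+i}$, and every other term comes from a file that belongs to cluster $i$. So the worker decodes it.

For each pair $(\mathcal U,j)$, type 2 uses $\binom{a+b-1}a$ messages for $\binom{a+b}a$ IVs. A fraction at most $ab/n$ of the IVs is sent uncoded. The load of the server is therefore at most
$$\Big(\frac a\ell+\frac nN\Big)+\frac b{a+b}+\frac{ab}n.\tag{4}$$

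### B. Removing the Server

Divide the work of the server into *tasks*. There is one task for each message of type 1 or 3, and one for each pair $(\mathcal U,j)$. Each task reads at most $\ell$ IVs, and each IV is read by $a+1$ tasks.

Let $J=1$ if $a+b\ge3$, and $J=\lceil\Gamma^2\rceil$ if $a=b=1$. Split each IV into $J$ pieces, and split each task accordingly into $J$ tasks. Assign each task independently to a uniformly random helper. The number of pieces from batch $y$ read by the tasks of helper $x$, counted with multiplicity, is a sum of independent variables in $[0,\ell]$. Its mean is at most
$$\mu=2(a+1)JNQ/B^2.$$
If $a+b\ge3$, then $\mu\ge n^{1-o(1)}$. If $a=b=1$, then $\mu\ge4JQ/B\ge\Gamma$. In both cases $\mu/(\ell\ln B)\to\infty$. By the Chernoff bound, the count exceeds $2\mu$ with probability at most $\exp(-\mu/(3\ell))=o(B^{-2})$. We can therefore fix an assignment in which all $B^2$ counts are at most $2\mu$.

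Let $V(x,y)$ list the pieces from batch $y$ read by the tasks of helper $x$, padded with zeros to $\lfloor2\mu\rfloor$ pieces. By the Map phase, the helpers satisfy the hypothesis of Lemma 2.

**Delivery Strategy 2.** The helpers broadcast the blocks given by Lemma 2. By that lemma, each server message in a task of helper $x$ can be written as $Y'\oplus Y''$, where $Y'$ is an XOR of local pieces of helper $x$ and $Y''$ is an XOR of pieces of the broadcast blocks. Helper $x$ also broadcasts $Y'$. $\square$

Every transmission depends only on the local IVs of its sender, so no interaction is needed. Every worker can compute each $Y''$, and hence all the messages of Delivery Strategy 1. Lemma 2 uses at most $B^2/m$ blocks, which adds at most
$$\frac{B^2}{m}\cdot\frac{2\mu T/J}{NQT}=\frac{4(a+1)}m$$
to the load (4). Thus $L\le b/(a+b)+o(1)$. Taking $a/b=\rho$ proves Theorem 1. $\square$

## VI. Extensions: Slowly Growing $s$ and Irrational Ratios

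Condition (2) was used only for the helpers. Without it, we can use more files and give each file one designated sender, as in [8].

Fix coprime $a,b$ with $a/b\le\rho$, and keep the clusters and the function assignment of Section V. Choose $\ell\to\infty$ with $\ell\le\ln n$, $\ell^2\le g$ and $\ell\max\{0,aK/(nr)-1\}\to0$. Put $c=\ell^2$. Take $n\ell^2\le K$ disjoint copies of the file set of Section V-A, and place each copy on the clusters as before, without helpers. In addition, worker $h$ stores the whole $h$-th copy and sends Delivery Strategy 1 for it.

The extra storage is one worker per file and at most $N/(n\ell^2)=O(M/\ell^2)$ files per worker. So each file has at most $(1-1/\ell+o(1/\ell))r$ workers, each worker has at most $(1-1/\ell+o(1/\ell))M$ files, and Lemma 3 applies. By (4), applied to each copy, the load is at most $b/(a+b)+o(1)$. The number of files is $n\ell^4\binom na=n^{a+1+o(1)}$.

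If $\rho$ is irrational, apply this to fractions $a/b$ increasing to $\rho$, and change the fraction sufficiently slowly along the sequence. We obtain the following result.

**Theorem 4.** Assume (1). Asymptotically optimal schemes over $\mathbb F_2$ exist with the following parameters.

1. If $\rho=a/b$ in lowest terms, then $N=n^{a+1+o(1)}$ and $Q=\binom nb$.
2. If $\rho$ is irrational, then $N,Q\le(K/s)^{j}$ for any prescribed sequence $j\to\infty$.

Together with Theorem 2, this gives a complete answer on polynomial complexity.

**Corollary 2.** Under (1), asymptotically optimal schemes with $N$ and $Q$ polynomial in $K/s$ exist if and only if $\rho$ is rational.

## VII. Conclusion

We studied cascaded CDC with balanced storage when $r$ and $s$ are comparable, large, and $o(K)$. For a rational limiting ratio and $s\ge\Gamma$, we found the least number of functions asymptotically, and also the least number of files unless $a=1$. For $r=s$, simulating a server removes the restriction $K\le r^2$ of the design-based schemes. Two gaps remain. For $a=1$, our bounds on $N$ differ by a factor $O(\Gamma)$. When $s$ grows more slowly than $\Gamma$, we only locate the exponent of $n$ in $N$ between $a$ and $a+1$.

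## Appendix A: Proof of Lemma 2 and Lemma 3

### A. Proof of Lemma 2

For a function $f$ on $\mathbb F_2^m$, let $(\nabla_if)(y)=f(y)\oplus f(y+\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. Put $\nabla_I=\prod_{i\in I}\nabla_i$. Translation by $d\subseteq[m]$ is the operator
$$\prod_{i\in d}(1+\nabla_i)=\sum_{I\subseteq d}\nabla_I.$$
For $i\in d$, let $d_{>i}=\{i'\in d:i'>i\}$ and
$$R_{d,i}=\sum_{I\subseteq d,\ |I|=w,\ \max I=i}\nabla_I.$$
Group the sets $I$ of size at least $w$ by their $w$-th smallest element $i$. The sets in one group contribute $R_{d,i}\prod_{i'\in d_{>i}}(1+\nabla_{i'})$. Hence
$$f(x+d)=\bigoplus_{I\subseteq d,\ |I|<w}(\nabla_If)(x)\ \oplus\ \bigoplus_{i\in d}(R_{d,i}f)(x+d_{>i}).\tag{5}$$

On $\mathbb F_2$-valued functions, $\nabla_I$ sends the monomial $\prod_{i\in I'}y_i$ to $\prod_{i\in I'\setminus I}y_i$ if $I\subseteq I'$, and to $0$ otherwise. So $R_{d,i}$ sends every monomial of degree less than $(m+w)/2$ into the span of the monomials of degree less than $(m-w)/2$. Each remaining monomial adds at most one to the rank. By Hoeffding's inequality,
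$$\operatorname{rank}R_{d,i}\le2\sum_{j\le(m-w)/2}\binom mj\le2B\exp\left(-w^2/(2m)\right).$$
Choose a set $\mathcal Z_{d,i}$ of $\operatorname{rank}R_{d,i}$ points $z$ such that the linear forms $f\mapsto(R_{d,i}f)(z)$ span the row space of $R_{d,i}$. The linear relations among these forms hold bitwise for block-valued $f$.

Now put $f_d(y)=V(y+d,y)$. For every $d$, every $i\in d$ and every $z\in\mathcal Z_{d,i}$, party $z$ broadcasts $(R_{d,i}f_d)(z)$. It can do so because this block involves only values $f_d(y)$ with $y$ within distance $w$ of $z$. Every value of $R_{d,i}f_d$ is then an XOR of broadcast blocks.

We have $V(x,x+d)=f_d(x+d)$, and party $x$ knows the first sum in (5). This gives the required representation. Since $\sum_d|d|=mB/2$, the number of broadcast blocks is at most $mB^2\exp(-w^2/(2m))$. $\square$

### B. Proof of Lemma 3

Let $d_\nu$ be $r$ minus the number of workers storing file $\nu$. Let $d_k$ be $M$ minus the number of files stored by worker $k$. Both families have the same sum $\Sigma$, and $\Sigma\ge2Nr^2/K=2rM$. Call a pair $(\nu,k)$ *free* if $k$ does not store $\nu$.

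We seek weights in $[0,1]$ on the free pairs with row sums $d_\nu$ and column sums $d_k$. By the max-flow min-cut theorem, they exist if every set $\mathcal F$ of files and set $\mathcal W$ of workers span at least $d(\mathcal F)+d(\mathcal W)-\Sigma$ free pairs, where $d(\cdot)$ denotes the sum over a set. There are three cases.

- If $|\mathcal W|\ge r$, they span at least $d(\mathcal F)$ free pairs.
- If $|\mathcal F|\ge M$, they span at least $d(\mathcal W)$ free pairs.
- Otherwise $d(\mathcal F)+d(\mathcal W)\le2rM\le\Sigma$.

So the weights exist, and matrix rounding gives the copies to add. $\square$

## Appendix B: Proof of Lemma 1 and Lemma 4

Here $X$ may be any function of the IVs that allows decoding. Let $\mathcal E=[Q]\times[N]$ and $u=r+s$. Let $\mathcal I_k\subseteq\mathcal E$ index the local IVs of worker $k$. For $e=(q,\nu)$, let $\mathcal W_e=\mathcal A_q\setminus\mathcal D_\nu$, and fix a set $\mathcal T_e\supseteq\mathcal A_q\cup\mathcal D_\nu$ of exactly $u$ workers. For uniform $e$, balanced storage gives
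$$\mathbb E_e|\mathcal A_q\cap\mathcal D_\nu|\le2sr/K.\tag{6}$$
Put $\sigma_e=|\mathcal W_e|/u$ and $\sigma_0=\mathbb E_e\sigma_e$. Then $\frac su(1-\frac{2r}K)\le\sigma_0\le\frac su$.

For $\mathcal U\subseteq\mathcal E$, let $\phi(\mathcal U)=H(X\mid v_{\mathcal E\setminus\mathcal U})/T$. Then $\phi(\emptyset)=0$ and $\phi(\mathcal E)\le L|\mathcal E|$. For $e\notin\mathcal U$, independence of the IVs gives
$$\phi(e\mid\mathcal U):=\phi(\mathcal U+e)-\phi(\mathcal U)=1-\tfrac1TH\big(v_e\mid X,v_{\mathcal E\setminus(\mathcal U+e)}\big)\ge0.\tag{7}$$
This increment equals $1$ if some $k\in\mathcal W_e$ has $\mathcal I_k\cap\mathcal U=\emptyset$.

### A. Proof of Lemma 1

Give the workers independent exponential variables $\zeta_k$ of mean $u$. For $\lambda>0$, let $\mathcal S=\{k:\zeta_k\le\lambda\}$. For any set $\mathcal S'$ of workers, write
$$\mathcal U(\mathcal S')=\{e:\mathcal T_e\cap\mathcal S'=\emptyset\}.$$
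Call $e$ *good* if the worker minimizing $\zeta_k$ on $\mathcal T_e$ lies in $\mathcal W_e$.

Start from $\mathcal U(\mathcal S)$ and add the other IVs in nonincreasing order of $\min_{k\in\mathcal T_e}\zeta_k$, taking good IVs first in case of a tie. Suppose that a good $e$ with minimizer $k$ is being added. Every $e'$ already present has $k\notin\mathcal T_{e'}$ or $k\in\mathcal W_{e'}$, so the increment (7) is $1$. The minimum over $\mathcal T_e$ is exponential of mean $1$ and is independent of the minimizer, which is uniform. Therefore
$$L|\mathcal E|\ge\mathbb E\,\phi(\mathcal U(\mathcal S))+(1-\exp(-\lambda))\,\sigma_0|\mathcal E|.\tag{8}$$
Letting $\lambda\to\infty$ gives $L\ge\sigma_0$. $\square$

### B. Proof of Lemma 4

Put $\epsilon=L-\sigma_0$, so that $\epsilon\to0$. We show that the argument above remains nearly valid when the priority of a worker depends on the IV. A bias between $\pi_A$ and $\pi_D$ would then give a lower bound larger than $\sigma$.

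*Step 1: A consequence of near equality in (8).* Let $\mathcal P\subseteq\mathcal E$ be a linearly ordered set that does not depend on $\mathcal S$. For $e\in\mathcal P$, let $\mathcal V_e$ be the set of predecessors of $e$ in $\mathcal P$ that lie in $\mathcal U(\mathcal S\setminus\mathcal T_e)$. By monotonicity and telescoping,
$$\phi(\mathcal U(\mathcal S))\ge\sum_{e\in\mathcal P}\mathbf 1[\mathcal S\cap\mathcal T_e=\emptyset]\;\phi(e\mid\mathcal V_e).$$
The two factors in each term are independent, and the first has mean $\exp(-\lambda)$. Hence (8) gives
$$\mathbb E\sum_{e\in\mathcal P}\phi(e\mid\mathcal V_e)\le\big(\sigma_0+\epsilon\exp(\lambda)\big)|\mathcal E|.\tag{9}$$

*Step 2: Typical pairs.* Fix $\eta\in(0,1)$, and put $\delta=\eta^2$ and $\delta'=\delta/(2j+2)$. Let $\psi:[K]^{j+1}\to[0,1]$ be arbitrary. For a nonempty set $\mathcal T$, let $\Psi_k(\mathcal T)$ be the average of $\psi(k,k_1,\dots,k_j)$ over $(k_1,\dots,k_j)\in\mathcal T^j$. Call $(k,e)$ *typical* if
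$$\big||\mathcal S\cap\mathcal T_e|-\lambda\big|\le\delta'\lambda\quad\text{and}\quad|\Psi_k(\mathcal S\cap\mathcal T_e)-\Psi_k(\mathcal T_e)|\le\delta'.$$

We can fix $\lambda$, depending only on $j$ and $\eta$, so that for all large $u$ every pair is atypical with probability at most $\delta$, whatever $\psi$ is. Indeed, $|\mathcal S\cap\mathcal T_e|$ is binomial, with mean tending to $\lambda$ and variance at most $\lambda$. Given its size $p\le2\lambda$, the set is within total variation $p^2/u$ of $p$ independent uniform points of $\mathcal T_e$. For independent points, the sample average has bias and variance at most $j^2/p$. The claim follows from Chebyshev's inequality.

*Step 3: The ordered set.* Put $\kappa_k(e)=1+\eta\Psi_k(\mathcal T_e)\in[1,2]$. Take new independent exponential variables $\xi_k$ of mean $1$, independent of $\mathcal S$. Let $t(e)=\min_{k\in\mathcal T_e}\xi_k/\kappa_k(e)$. Let $\mathcal P_k$ consist of those $e$ for which $k\in\mathcal W_e$ and
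$$(1+\delta)\frac{\xi_k}{\kappa_k(e)}<\frac{\xi_{k'}}{\kappa_{k'}(e)}\qquad\text{for all }k'\in\mathcal T_e-k.$$
These sets are disjoint. Order their union $\mathcal P$ by nonincreasing $t(e)$, breaking ties by a fixed rule. Comparing the rates of the exponential variables gives
$$\Pr(e\in\mathcal P)\ge\frac{\omega_e}{1+\delta}\ge\omega_e-\delta,\qquad\text{where }\omega_e=\frac{\sum_{k\in\mathcal W_e}\kappa_k(e)}{\sum_{k\in\mathcal T_e}\kappa_k(e)}.\tag{10}$$

Let $\mathcal B_k$ be the set of $e'$ such that $k\in\mathcal T_{e'}$, $\xi_k\le2\min_{k'\in\mathcal T_{e'}}\xi_{k'}$, and $(k,e')$ is atypical. For $k\in\mathcal T_{e'}$, the second condition has probability $2/(u+1)$ and is independent of the third. Thus
$$\mathbb E\sum_k|\mathcal B_k|\le2\delta|\mathcal E|.\tag{11}$$

*Step 4: If $e\in\mathcal P_k$ and $(k,e)$ is typical, then $\mathcal V_e\cap\mathcal I_k\subseteq\mathcal B_k$.* Let $e'\in\mathcal V_e\cap\mathcal I_k$. Then $k\in\mathcal T_{e'}\setminus\mathcal W_{e'}$, so $e'\in\mathcal P_{k'}$ for some $k'\ne k$. Consequently
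$$\frac{\xi_k}{\kappa_k(e')}>(1+\delta)t(e')\ge(1+\delta)t(e)=(1+\delta)\frac{\xi_k}{\kappa_k(e)}.$$
This gives $\kappa_k(e)-\kappa_k(e')>\delta$, and hence $\Psi_k(\mathcal T_e)-\Psi_k(\mathcal T_{e'})>\delta$.

On the other hand, $e'\in\mathcal V_e$ implies $\mathcal S\cap\mathcal T_{e'}\subseteq\mathcal S\cap\mathcal T_e$. Suppose that $(k,e')$ were typical. The smaller set would then contain a fraction at least $1-2\delta'$ of the larger one, so their values of $\Psi_k$ would differ by at most $2j\delta'$. This would give $|\Psi_k(\mathcal T_e)-\Psi_k(\mathcal T_{e'})|\le(2j+2)\delta'=\delta$, a contradiction. So $(k,e')$ is atypical. Finally,
$$\xi_k\le2t(e)\le2t(e')\le2\min_{k''\in\mathcal T_{e'}}\xi_{k''},$$
and therefore $e'\in\mathcal B_k$.

*Step 5: Decoding.* For $e$ as in Step 4, the set $\mathcal E\setminus(\mathcal V_e+e)$ contains $\mathcal I_k\setminus\mathcal B_k$ and all successors of $e$ in $\mathcal P_k$. By (7) and the chain rule,
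$$\sum_{e\in\mathcal P_k:\ (k,e)\text{ typical}}\big(1-\phi(e\mid\mathcal V_e)\big)\le\tfrac1TH\big(v_{\mathcal P_k}\mid X,v_{\mathcal I_k\setminus\mathcal B_k}\big)\le|\mathcal B_k|.$$
The last inequality holds because worker $k$ decodes $v_{\mathcal P_k}$ from $X$ and $v_{\mathcal I_k}$. The expected number of atypical pairs $(k,e)$ with $e\in\mathcal P_k$ is at most $\delta|\mathcal E|$. Sum over $k$, apply (9) conditionally on $(\xi_k)$, and use (10) and (11). We obtain
$$\mathbb E_e\,\omega_e\le\sigma_0+\epsilon\exp(\lambda)+4\delta.\tag{12}$$

*Step 6: Conclusion.* Put $x_e=\frac1u\sum_{k\in\mathcal W_e}\Psi_k(\mathcal T_e)$ and $y_e=\frac1u\sum_{k\in\mathcal T_e}\Psi_k(\mathcal T_e)$. Both lie in $[0,1]$, so
$$\omega_e=\frac{\sigma_e+\eta x_e}{1+\eta y_e}\ge\sigma_e+\eta(x_e-\sigma_ey_e)-\eta^2.$$
By (12), $\mathbb E_e(x_e-\sigma_ey_e)\le5\eta+o(1)$, uniformly in $\psi$.

By (1) and (6), the measures $\frac1u\mathbf 1_{\mathcal W_e}$ and $\frac1u\mathbf 1_{\mathcal T_e}$ differ from $\sigma\,\mathrm{Unif}(\mathcal A_q)$ and $\sigma\,\mathrm{Unif}(\mathcal A_q)+\tau\,\mathrm{Unif}(\mathcal D_\nu)$, respectively, by $o(1)$ in $\ell_1$ norm on average over $e$. Hence, uniformly in $\psi$,
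$$\mathbb E_e(x_e-\sigma_ey_e)=\sigma\tau\big(\mathbb E_{\pi_A}\psi-\mathbb E_{\pi_D}\psi\big)+o(1).$$
Take the supremum over $\psi$, then the limit along the sequence, and finally let $\eta\to0$. $\square$

## Appendix C: Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence on which the conclusions hold.

### A. Passing to a Limit

For $\mathbf k\in[K]^j$, let $p_D(\mathbf k)$ be $(K/r)^j$ times the fraction of files $\nu$ for which $\mathcal D_\nu$ contains all entries of $\mathbf k$. Define $p_A(\mathbf k)$ in the same way, using $(K/s)^j$ and the sets $\mathcal A_q$. These are the densities, relative to the uniform measure on $[K]^j$, of $j$ independent draws from a random $\mathcal D_\nu$ and from a random $\mathcal A_q$.

Let $k_1,k_2,\dots$ be independent uniform workers. For finite $I\subset\mathbb N$, write $\mathbf k_I=(k_i)_{i\in I}$. The variables $p_D(\mathbf k_I)$ and $p_A(\mathbf k_I)$ are nonnegative with mean $1$, so they are tight. Along a subsequence, this countable family converges in distribution to a family $(f_I,g_I)$ of finite random variables. This is the usual passage to an exchangeable array; see [16]. The limit inherits the following properties.

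- Its law is invariant under permutations of $\mathbb N$, and variables with pairwise disjoint index sets are independent.
- We have $f_\emptyset=g_\emptyset=1$, and all $f_I,g_I$ are nonnegative with mean at most $1$.
- By balanced storage, $f_{\{i\}}\in[1/2,2]$ and $\mathbb Ef_{\{i\}}=1$.

In Lemma 4, condition on which of $k_1,\dots,k_j$ are drawn from $\mathcal D_\nu$. Since $q$ and $\nu$ are independent, this writes the densities of $\pi_A$ and $\pi_D$ as sums of products $p_Dp_A$. Their difference tends to $0$ in $L^1$. Hence, almost surely, for every finite $J\subset\mathbb N$ and every $i\notin J$,
$$\sum_{I\subseteq J}\tau^{|I|}\sigma^{|J\setminus I|}\big(f_I\,g_{(J\setminus I)+i}-f_{I+i}\,g_{J\setminus I}\big)=0.\tag{13}$$

Every nonzero value of $p_D$ on $[K]^j$ is at least $(K/r)^j/N$. Applying convergence in distribution to the open intervals $(0,C')$ with $C'>C$ gives
$$\Pr(0<f_{[j]}\le C)>0\ \Longrightarrow\ N\ge(1-o(1))\,(K/r)^j/C.\tag{14}$$
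The same implication holds with $g,Q,s$ in place of $f,N,r$.

### B. The Exponents

Define the entire functions
$$\bar F(z)=\sum_{j\ge0}\mathbb Ef_{[j]}\frac{(\tau z)^j}{j!},\qquad\bar G(z)=\sum_{j\ge0}\mathbb Eg_{[j]}\frac{(\sigma z)^j}{j!}.$$
Taking expectations in (13) gives $\bar F'\bar G=\rho\,\bar F\bar G'$. Both functions equal $1$ at $0$, and neither is constant because $\bar F'(0)=\tau$.

If neither function is a polynomial, then for arbitrarily large $j$ the hypothesis of (14) holds with some finite $C$, and likewise for $g$. So $N$ and $Q$ exceed every fixed power of $K/s$, and we are done.

Suppose that one of them is a polynomial, and take a complex zero of it. Comparing residues in $\bar F'/\bar F=\rho\,\bar G'/\bar G$ shows that $\rho$ is the ratio of the multiplicities of this zero in $\bar F$ and $\bar G$. So $\rho$ is rational, which proves part 2.

Write $\rho=a/b$ in lowest terms. Then $\bar F^b=\bar G^a$. By Liouville's theorem both functions are polynomials, and their degrees are $da$ and $db$ for some integer $d\ge1$. If $d\ge2$, then (14) gives $N=\Omega(n^{2a})$ and $Q=\Omega(n^{2b})$, which is more than we need. We may therefore assume $d=1$. Then, almost surely,
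$$f_I=0\ \text{ for }|I|>a,\qquad g_I=0\ \text{ for }|I|>b.\tag{15}$$

### C. The Leading Constants

We now repeat the last argument without taking expectations. Let $\mathfrak R_j$ be the space of real functions on the $j$-subsets of $\mathbb N$. Make $\mathfrak R=\bigoplus_j\mathfrak R_j$ a commutative graded ring by
$$(hh')(J)=\sum_{I\subseteq J}h(I)\,h'(J\setminus I).$$
Define $(\partial_ih)(I)=h(I+i)$ for $i\notin I$, and $(\partial_ih)(I)=0$ for $i\in I$. Call $h\in\mathfrak R_0$ *null* if $h=0$. For $j\ge1$, call $h\in\mathfrak R_j$ *null* if $\partial_ih$ is null for all sufficiently large $i$.

By induction on the degree, the null elements of each $\mathfrak R_j$ form a subspace, and any element supported on sets containing a fixed $i$ is null. The Leibniz rule for $\partial_i$ holds on sets that avoid $i$, so it holds up to a null element. A further induction on the total degree shows that a null element times a homogeneous element is null. Thus the null elements span a homogeneous ideal $\mathfrak N$.

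**Lemma 5.** The ring $\mathfrak R/\mathfrak N$ is an integral domain.

*Proof.* Since the ring is graded, it suffices to show that no product of non-null homogeneous elements is null. Suppose that some such product is null. Let $h$ be a factor of largest degree $j$. Then $j\ge1$. Write the product as $h^pw$, where $w$ is the product of the factors different from $h$.

Choose $i$ so that $\partial_ih$ is not null and $\partial_i(h^pw)$ is null. Modulo $\mathfrak N$,
$$0\equiv w\,\partial_i(h^pw)\equiv p\,h^{p-1}(\partial_ih)w^2+(h^pw)\,\partial_iw\equiv p\,h^{p-1}(\partial_ih)w^2.$$
So $h^{p-1}(\partial_ih)w^2$ is again a null product of non-null factors. The exponent of $h$ has dropped, and the only new factor has degree $j-1$.

Repeating this step removes $h$. We remove the other distinct factors of degree $j$ in the same way, then those of degree $j-1$, and so on. We end with a product of nonzero real numbers equal to $0$, a contradiction. $\square$

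Fix an outcome that satisfies (13) and (15). Define $F_j,G_j\in\mathfrak R_j$ by $F_j(I)=\tau^jf_I$ and $G_j(I)=\sigma^jg_I$. Put $F(z)=\sum_{j\le a}F_jz^j$ and $G(z)=\sum_{j\le b}G_jz^j$. For each finite set $J'$, sum (13) over $i\in J'$ with $J=J'-i$. The result is
$$bF'G=aFG'.$$
Over the fraction field of $\mathfrak R/\mathfrak N$, which has characteristic $0$, this identity and $F(0)=G(0)=1$ give $F^b=G^a$. Since $\gcd(a,b)=1$ and $\deg F\le a$, unique factorization gives
$$F=(1+F_1z/a)^a,\qquad G=(1+F_1z/a)^b.$$
Compare the top coefficients and use $\tau/a=\sigma/b$. It follows that the functions
$$I\mapsto f_I-\frac{a!}{a^a}\prod_{i\in I}f_{\{i\}}\quad(|I|=a),\qquad I\mapsto g_I-\frac{b!}{b^b}\prod_{i\in I}f_{\{i\}}\quad(|I|=b)$$
are almost surely null.

Let $h$ be either function and let $j$ be its degree. Nullity says that
$$\limsup_{i_1\to\infty}\cdots\limsup_{i_j\to\infty}\mathbf 1\big[h(\{i_1,\dots,i_j\})\ne0\big]=0.$$
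By permutation invariance, $\Pr(h(I)\ne0)$ does not depend on $I$. Applying the reverse Fatou lemma $j$ times shows that this probability is $0$.

The variables $f_{\{i\}}$ are independent and positive, with mean $1$. So with positive probability $f_{\{i\}}\le1$ for all $i\le\max\{a,b\}$. Almost surely on this event, $0<f_{[a]}\le a!/a^a$ and $0<g_{[b]}\le b!/b^b$. Now (14) gives
$$N\ge(1-o(1))\frac{(aK/r)^a}{a!},\qquad Q\ge(1-o(1))\frac{(bK/s)^b}{b!}.$$
Since $aK/r\sim bK/s\sim n$, this proves part 1. $\square$

## Appendix D: Proof of Theorem 3

Fix a function $q$ and a worker $k\in\mathcal A_q$. At most $2Mr$ workers share a file with $k$, including $k$ itself. Together they store at most $4M^2r$ files. Let $\nu$ be any other file. Then $k$ must decode $v_{q,\nu}$.

Suppose that $k$ recovers a piece of $v_{q,\nu}$ from $X_h$ and its local IVs. Worker $h$ must store $\nu$, since otherwise the piece is independent of these data. By the choice of $\nu$, workers $h$ and $k$ share no file. So the local IVs of $k$ are independent of the pair formed by $X_h$ and the piece. The piece is therefore a function of $X_h$ alone.

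It follows that $X$ determines at least $Q(N-4M^2r)$ IVs. Hence $L\ge1-4M^2r/N=1-4Nr^3/K^2$. $\square$
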